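# The Price of Dependence in High-dimensional Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Summary:** Fast algorithms for mixed linear regression rely on independence between the latent label and the predictor. We determine how much computation this assumption saves. The predictor is standard Gaussian, there are $K$ components, and the mixing probabilities are unknown functions of the predictor. The dependence is restricted only by a bound $I\le 1$ on the mutual information between label and predictor. Suppose that the weights are balanced, the coefficient matrix is well conditioned, the dimension is polynomial in $K$, and the noise level is known and polynomially small. We then estimate all coefficient vectors, without an initial value, in time $\exp\{(1+KI)\,\mathrm{polylog}\,K\}$. Conversely, for $I\ge \log^5K/K$, every statistical query algorithm has complexity at least $\exp(cKI/\log^3K)$. This holds even for orthonormal coefficients, equal weights and no noise. Within this framework the exponent is therefore $1+KI$ up to logarithmic factors, although polynomially many observations suffice when computation is unlimited.

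**Key words:** Latent variable model; Mixture of experts; Mutual information; Statistical query; Statistical-computational gap.

## 1. Introduction

In mixed linear regression (MLR), each response follows one of $K$ linear models, selected by an unobserved label $W$. Most of the theory takes $W$ to be independent of the predictor $X$. This includes penalized likelihood (Städler et al., 2010) and tensor methods (Anandkumar et al., 2014; Yi et al., 2016). For Gaussian predictors and independent labels, the running time has been reduced from exponential in $K$ (Li and Liang, 2018) to subexponential (Chen et al., 2020), quasi-polynomial (Diakonikolas and Kane, 2020) and polynomial (Cao et al., 2026).

Wang et al. (2024) singled out independence as a computational resource. It lets their group-penalized EM algorithm share one covariance matrix among all components. Their two-component simulations also suggest that mild dependence does little harm. This raises a question that goes beyond any one algorithm: how much is independence worth, and how quickly is its value lost?

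Models with dependent labels are known as mixtures of experts (Jacobs et al., 1991), and the function $\Pr(W=k\mid X=x)$ is called the gate. Global guarantees exist for structured gates (Makkuva et al., 2019; Candocia et al., 2026), and local ones exist without a generative model (Ghosh, 2026). Methods that leave the gate unspecified have $K$ in the exponent, such as fitting a polynomial that vanishes on noiseless data (Vidal et al., 2005). The same is true of list-decodable regression (Karmalkar et al., 2019). The closest lower bounds are those of Diakonikolas et al. (2021) for list decoding and Diakonikolas et al. (2026) for contaminated responses. Both allow arbitrary outliers, whereas in MLR every observation obeys one of the $K$ regressions.

In this paper we show that, for well-conditioned balanced models with Gaussian design and small noise, the cost is governed by the product of $K$ and the mutual information $I(W;X)$. Theorem 1 gives an algorithm whose exponent is this product, up to logarithmic factors. The gate need not be smooth, parametric or bounded away from zero. Theorem 2 shows that no statistical query algorithm has a substantially smaller exponent. Dependence of order $1/K$ is thus nearly free. Dependence of order $K^{-1/2}$ can already cost $\exp(K^{1/2-o(1)})$, and dependence of constant order can cost $\exp(K^{1-o(1)})$.

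Section 2 presents the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials, which follow the references.

## 2. Method

### 2.1 *Background on the model and the role of independence*

We observe independent copies of $(Y,X)$, where

$$Y=\beta_W^TX+\epsilon,\qquad X\sim N(0,I_p),\qquad \Pr(W=k\mid X=x)=\pi_k(x). \tag{1}$$

The error $\epsilon\sim N(0,\sigma^2)$ is independent of $(X,W)$, and the gate $(\pi_1,\dots,\pi_K)$ is unknown and measurable. Write $Z_k=\beta_k^TX$ and $\omega_k=\Pr(W=k)$. Let $\gamma$ be the standard Gaussian law and $P_k$ the law of $X$ given $W=k$. Then

$$I(W;X)=\sum_{k=1}^K\omega_k\,\mathrm{KL}(P_k\,\|\,\gamma).$$

Under independence, the moments of $(Y,X)$ are known functions of the weights and coefficients. A gate can cancel all low-order moments, so a different source of information is needed.

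### 2.2 *Isolating one component*

Suppose first that $\sigma=0$. The weight $\prod_{l\ne j}(Y-Z_l)^2$ removes every component except the $j$th, whatever the gate. This is the idea behind Vidal et al. (2005), but the weight has degree $2K-2$.

To lower the degree, we use the upper tail of the response. With balanced weights, a gate of information $I$ cannot avoid the region in which only about $1+KI$ of the $Z_l$ are found. Put $\psi(t)=1-e^{-t^2}$ and consider

$$u(y,x)=\exp\{-(y-y_0)^2/\delta^2\}\prod_{l\ne j}\psi\{(y-\beta_l^Tx)/h\}, \tag{2}$$

with $y_0$ in that region and small widths $\delta$ and $h$. This weight still vanishes on all other components. Few of its factors differ appreciably from one, so it is very close to a polynomial in $x$ of degree about $1+KI$.

For every frequency $\lambda$ we have $E\{u(Y,X)e^{i\lambda(Y-Z_j)}\}=E\,u(Y,X)>0$. Given a current estimate $b$, an oscillating transform of $Y-b^TX$ must therefore have Hermite coefficients that point towards $\beta_j-b$. The weight $u$ appears only in the analysis.

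### 2.3 *The algorithm*

Algorithm 1 keeps a list $\mathcal L$ of coefficient vectors already found, and masks their observations with

$$R(y,x)=\prod_{\hat b\in\mathcal L}\psi\{(y-\hat b^Tx)/w\}^m .$$

It removes the effect of noise by the complex-variable device of Stefanski (1989). Each response is replaced by $\tilde Y=Y+i\epsilon'$, with an independent $\epsilon'\sim N(0,\sigma^2)$. Below, $h_\alpha$ denotes the orthonormal Hermite polynomial with multi-index $\alpha$.

---

**Algorithm 1** MLR with an unknown gate.

1. **Input:** $K$, $\sigma$ and the tuning constants of Section 2.4. Set $\mathcal L=\emptyset$.
2. Repeat the following trial $\lceil e^{C_2mL}\rceil$ times, or until $|\mathcal L|=K$.

   (a) Set $b=0$. For $t=0,\dots,T-1$:

   i. Draw $\tau$ uniformly from $[-\Omega,\Omega]$. Let $A$ be the real or the imaginary part, chosen at random, of
   $$R(\tilde Y,X)\exp\{i(\tau+\lambda_t)\tilde Y-i\lambda_tb^TX\}.$$

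   ii. Estimate $E\{Ah_\alpha(X)\}$ to within $\varsigma$ for all $|\alpha|\le d_0$, and soft-threshold at $\varsigma$. Let $\hat F$ be the polynomial with these Hermite coefficients.

   iii. Draw $d$ uniformly from $\{1,\dots,d_0\}$. Contract the symmetric order-$d$ coefficient tensor of $\hat F$ with $d-1$ independent $N(0,I_p)$ vectors. Scale the result to unit length unless it is zero. Keep its $400s_t$ entries of largest magnitude, and call this vector $g$.

   iv. Replace $b$ by one of $b$ and $b\pm r_tg/20$, chosen uniformly.

   (b) Estimate $\Pr(|Y-b^TX|\le\eta_2)$ to within $\omega/4$. Add $b$ to $\mathcal L$ if the estimate is at least $\omega/2$ and $b$ is farther than $1/(2\kappa)$ from every member of $\mathcal L$.
3. **Output:** $\mathcal L$.

---

The outer scheme of approaching one component through moments of residuals and then removing it comes from Li and Liang (2018) and Chen et al. (2020). Diakonikolas and Kane (2020) and Cao et al. (2026) use related refinement steps. Random contraction is a standard way to round tensors (Barak et al., 2015). Our contribution is the proof, through (2), that such steps make progress under dependence.

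### 2.4 *Tuning and implementation details*

**Basic quantities.** Let $\eta\in(0,1)$ be the target accuracy, and let $\omega,I,s,\kappa$ be the bounds in Conditions (C1) and (C2) below. With large absolute constants $C_0,C_1,C_2$, set

$$L=C_0+\log\frac{sK\kappa}{\omega\eta},\qquad \Gamma=\kappa L,\qquad D=\min\{K,\,1+I/\omega\}.$$

**Degrees and widths.** Take $m=\lceil D\Gamma^{51}\rceil$, $d_0=2\cdot10^5m$, $\Omega=(K+2m)m\Gamma^4$ and $w=e^{-7L}/m$. The accuracy levels are $\eta_1=w/m$, $\eta_2=\omega\eta_1/(4K)$ and $\eta_3=\omega\eta_2/4$.

**Schedule.** Take $T=\lceil1000\log(\kappa/\eta_3)\rceil$, $r_t=0.999^t\kappa$, $\lambda_t=200\sqrt m/r_t$ and $s_t=401^ts$. The threshold is $\varsigma=e^{-m}(s_T+1)^{-d_0}/10$.

**Estimation.** Each step uses the median of means on a fresh batch of observations. Real arithmetic, elementary functions and random draws have unit cost.

## 3. Theory

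We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r(\gamma)$ norm. The letters $c$ and $C$ denote positive absolute constants, and $p\ge2$. We use three conditions.

(C1) Model (1) holds, with $\omega_k\ge\omega$ for all $k$ and $I(W;X)\le I$.

(C2) The matrix $B=(\beta_1,\dots,\beta_K)$ has at most $s$ nonzero rows, and $\|B\|\le\kappa$. Also $\|\beta_k\|\ge1/\kappa$ and $\|\beta_k-\beta_l\|\ge1/\kappa$ for all $k\neq l$.

(C3) The noise level is known, and $0\le\sigma\le e^{-C_1L}$.

Condition (C1) is the only restriction on the gate. Condition (C2) combines the shared sparsity of Wang et al. (2024) with a conditioning requirement. That requirement holds when the singular values of $B$ lie in $[1/\kappa,\kappa]$, and $s=p$ is allowed. Condition (C3) asks for a polynomially large signal-to-noise ratio.

**Theorem 1.** *Under (C1)–(C3), with probability at least $0.9$, Algorithm 1 returns $K$ vectors that can be ordered so that $\max_k\|\hat\beta_k-\beta_k\|\le\eta$. It uses at most*

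$$\exp\{D(\kappa L)^C\}\log p\ \text{ observations}\qquad\text{and}\qquad p^{D(\kappa L)^C}\ \text{ operations}.$$

For the converse we use the statistical query model (Kearns, 1998). A query of tolerance $\tau$ is a measurable function $\varphi(y,x)\in[-1,1]$. The oracle may answer with any number within $\tau$ of $E\varphi(Y,X)$. Queries may be adaptive and randomized, and computation between them is free.

**Theorem 2.** *Let $K$ be sufficiently large, $p\ge K^2$, $\sigma\ge0$ and $\log^5K/K\le I\le1$. Put $M=\lfloor KI/\log^3K\rfloor$. There is a distribution over instances of (1), and a valid oracle for each, with the following properties.*

*(a) The coefficient vectors are orthonormal and involve at most $K^2$ predictors. For all $k$,*

$$\omega_k=1/K,\qquad \sup_x\pi_k(x)\le6/K,\qquad \chi^2(P_k\,\|\,\gamma)\le I .$$

*In particular $I(W;X)\le I$.*

*(b) Suppose an algorithm makes at most $e^{M/20}$ queries of tolerance $e^{-M/20}$ and returns $K$ vectors. The probability that any of them is within $1/2$ of any $\beta_k$ is at most $e^{-M/20}$.*

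The proof shows that, with high probability, every answer is that of a model in which $Y$ is independent of $X$. By the Cauchy–Schwarz inequality, part (a) gives $\|E(XX^T\mid W=k)-I_p\|\le\sqrt{2I}$. For small $I$, the hard instances therefore nearly satisfy the moment identity on which the shared-covariance M-step rests.

Algorithm 1 uses the data only through means, so the two theorems apply to the same class of procedures.

**Corollary 1.** *Fix $\kappa\ge2$. Let $\omega=1/(\kappa K)$, $\eta=1/2$ and $K^2\le s\le p\le K^{\kappa}$. Let $Q\ge2$ be the least integer such that $Q$ queries of tolerance $1/Q$ suffice to estimate every $\beta_k$ within $1/2$, with probability $0.9$, in all models satisfying (C1)–(C3). For all large $K$ and all $I\ge0$,*

$$\frac{1+K\min(I,1)}{\log^CK}\ \le\ \log Q\ \le\ \{1+K\min(I,1)\}\log^CK .$$

The growth in Corollary 1 is computational. Without a limit on computation, the following sample size works for every gate.

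**Proposition 1.** *Assume (1), $\omega_k\ge\omega$, and that each $\beta_k$ has at most $s$ nonzero entries. Let $n=\lceil C\omega^{-1}Ks\log(pK)\log(2/\omega)\rceil$. There is an estimator $(b_1,\dots,b_K)$ based on $n$ observations such that, with probability at least $0.9$, every $\beta_j$ is within $4K\sigma\sqrt{\log n}/\omega$ of some $b_k$.*

## 4. Discussion

For balanced, well-conditioned models with Gaussian design and small noise, independence can save a nearly exponential amount of computation. The saving is lost at a rate set by $K\cdot I(W;X)$. This is consistent with the robustness that Wang et al. (2024) observed at $K=2$. It also shows that the tolerable amount of dependence shrinks as components are added.

Theorem 2 concerns statistical query algorithms, and the two exponents agree only up to powers of $\log K$. Algorithm 1 has very large constants and is not a practical substitute for EM. At $I=0$ it is quasi-polynomial, whereas polynomial algorithms exist there. We have not determined the exponent for badly conditioned coefficients or for noise of constant order.

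# Supplementary Materials

## S.1 Standard facts

Let $\mathcal N$ multiply each Hermite polynomial by its degree. For a unit vector $\theta$, let $\mathcal N_\theta$ multiply it by its degree in $\theta^Tx$, in coordinates having $\theta$ as an axis. The Ornstein–Uhlenbeck semigroup is $\mathsf T_t=e^{-t\mathcal N}$.

**(F1)** A polynomial $f$ of degree at most $d$ satisfies $\|f\|_4\le3^{d/2}\|f\|_2$ (Janson, 1997). By Hölder's inequality, $\|f\|_2\le3^d\|f\|_1$.

**(F2)** If $H\ge0$ and $\sqrt H$ is $\ell$-Lipschitz, Gaussian concentration gives $E e^{H/(8\ell^2)}\le2e^{EH/(4\ell^2)}$.

**(F3)** Univariate Hermite polynomials satisfy $|h_a(t)|\le e^{t^2/4}$ (Indritz, 1961). Hence, for a polynomial $f$ of degree at most $d$,

$$E(|f|^2\mid\theta^TX=t)\le(d+1)e^{t^2/2}\|f\|_2^2 .$$

It also follows that a Hermite series converges locally uniformly if the norms of its homogeneous parts decay geometrically.

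**(F4)** Let $f$ be a univariate polynomial of degree at most $M$. Chebyshev's inequality gives $|f(1)|\le e^{CM\sqrt t}\sup_{[0,e^{-t}]}|f|$ for $0<t\le1$. Markov's inequality gives $\sup|f'|\le M^2\sup|f|$ on an interval of length two (Borwein and Erdélyi, 1995). By duality, the latter also holds for polynomials with values in a normed space.

We also use, for real $t$ and $v$,

$$|\psi(t+iv)|\le1+3|v|e^{v^2-t^2/2}\le e^{3|v|+v^2}. \tag{S1}$$

This follows by integrating $\psi'$ from $t$ to $t+iv$.

## S.2 Proof of Theorem 1

The logarithms of $m$, $\Omega$, $\lambda_T$, $s_T$ and $1/\eta_3$ are all $O(L)$, and $T=O(L)$. Since $\Gamma\ge L\ge C_0$, a factor $\Gamma$ absorbs any absolute constant.

Call $\mathcal L$ *valid* if its members are within $\eta_1$ of distinct true coefficient vectors. Fix a valid list, and suppose that the set $\mathcal U$ of indices not yet represented is nonempty. Define the measure

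$$\mathsf P(f)=\sum_{l\in\mathcal U}E\{\pi_l(X)R(Z_l,X)f(Z_l,X)\}.$$

Its $x$-marginal is dominated by $\gamma$. Let $\mathcal S$ index the nonzero rows of $B$.

**Lemma 1.** *There are $j\in\mathcal U$ and polynomials $q_\tau$ in $x_{\mathcal S}$, with degree at most $m$ and $\|q_\tau\|_2\le1$, such that the following holds for every real $\lambda$. The set of $\tau\in[-\Omega,\Omega]$ for which*

$$J(\tau)=\mathsf P\{q_\tau(x)e^{i\tau y+i\lambda(y-\beta_j^Tx)}\}$$

*satisfies $|J(\tau)|\ge4e^{-m}$ has Lebesgue measure at least $e^{-m}$.*

*Proof.* **Step 1: the gate visits a sparsely occupied tail.** If $|\mathcal U|\le8D$, put $y_*=-\infty$ and take any $j\in\mathcal U$.

Otherwise $D=1+I/\omega$, and we choose $y_*>0$ with $\sum_{l\in\mathcal U}\Pr(Z_l>y_*)=4D$. The variational formula for relative entropy, applied to $-1_E$, gives $P_l(E)\ge\gamma(E)/2-\mathrm{KL}(P_l\|\gamma)$ for every event $E$. Therefore

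$$\sum_{l\in\mathcal U}\Pr(Z_l>y_*\mid W=l)\ge2D-I/\omega\ge1 .$$

In both cases, some $j\in\mathcal U$ satisfies

$$\Pr(W=j,\ Z_j>y_*)\ge\omega/K\ge e^{-L}. \tag{S2}$$

Put $a=\Gamma^{-4}$ and $N(x)=\#\{l\in\mathcal U:\beta_l^Tx>y_*-2a\}$. We claim that

$$E\exp\{\Gamma^{-10}N(\rho X)\}\le e^{CD}\qquad\text{for }1\le\rho\le1+\Gamma^{-36}. \tag{S3}$$

This is trivial when $|\mathcal U|\le8D$. Otherwise $N(\rho X)\le H/a^2$, where $H=\sum_{l\in\mathcal U}(\rho Z_l-y_*+3a)_+^2$.

Since $y_*\le\kappa\sqrt{2\log K}$, the standardized threshold $t_l=y_*/\|\beta_l\|$ is at most $\Gamma^2$. The number $t_l'=(y_*-3a)/(\rho\|\beta_l\|)$ satisfies $0\le t_l-t_l'\le4\Gamma^{-3}$. The normal hazard rate at $t$ is at most $1+t_+$. Hence, for $G\sim N(0,1)$,

$$E(G-t_l')_+^2\le C\Pr(G>t_l')\le Ce\Pr(G>t_l).$$

Thus $EH\le C\kappa^2D$. As $\sqrt H$ is $2\kappa$-Lipschitz and $a^2/(32\kappa^2)\ge\Gamma^{-10}$, (F2) proves (S3).

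**Step 2: the isolating weight has enough mass.** Each of the following events has probability at most $e^{-5L}$:

- $N(X)>D\Gamma^{12}$, by (S3).
- $\min_{l\ne j}|Z_j-Z_l|<e^{-7L}$, by (C2).
- $|Z_j|>\Gamma$, since $\|\beta_j\|\le\kappa$.
- $R(Z_j,X)<1/2$. This forces $|(\beta_j-\hat b)^TX|\le wm=e^{-7L}$ for some $\hat b\in\mathcal L$, while $\|\beta_j-\hat b\|\ge1/(2\kappa)$.

Remove these events from the event in (S2), and put $\delta=a/m$. By pigeonhole, there is $y_0>y_*$ such that the part of the remaining event with $|Z_j-y_0|\le\delta$ has probability at least $e^{-CL}$. Define

$$V_y(x)=\prod_{l\in\mathcal U\setminus\{j\}}\psi\{\Gamma^5(y-\beta_l^Tx)\},\qquad u(y,x)=e^{-(y-y_0)^2/\delta^2}V_y(x).$$

On that part, at $y=Z_j$, each factor counted by $N(X)$ is at least $e^{-15L}$. The other factors have product at least $1-Ke^{-4\Gamma^2}\ge1/2$. Since $u\ge0$,

$$\mu:=\mathsf P(u)\ge\exp(-D\Gamma^{14}).$$

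Also $u(Z_l,X)=0$ for $l\in\mathcal U\setminus\{j\}$. Therefore

$$\mathsf P\{u\,e^{i\lambda(y-\beta_j^Tx)}\}=\mu\qquad\text{for all }\lambda. \tag{S4}$$

**Step 3: the weight has low degree.** Let $y\ge y_*-a$ and $\rho=(1+\Gamma^{-36})^{1/2}$. With $X'\sim N(0,I_p)$,

$$\rho^{\mathcal N}V_y(x)=E\,V_y(\rho x+i\Gamma^{-18}X').$$

Indeed, both operations send $e^{i\xi^Tx}$ to $e^{i\rho\xi^Tx+\Gamma^{-36}\|\xi\|^2/2}$. The function $V_y$ is a finite sum of Gaussian integrals of such exponentials, with covariances of norm at most $2\kappa^2\Gamma^{10}$. These integrals converge absolutely, so the identity extends to $V_y$.

Apply (S1) separately for $|v|\le2\Gamma^{-11}$ and $|v|>2\Gamma^{-11}$. This gives

$$\log|\psi(t+iv)|\le7\Gamma^{-11}e^{-t^2/2}+(\Gamma^{11}|v|-1)_+^2 .$$

For factors not counted by $N(\rho x)$, the real part of the argument is at least $\Gamma$. Hence

$$\log|V_y(\rho x+i\Gamma^{-18}x')|\le7\Gamma^{-11}N(\rho x)+1+H'(x'),$$

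where $H'(x')=\sum_l(\Gamma^{-2}|\beta_l^Tx'|-1)_+^2$. Here $EH'\le1$ and $\sqrt{H'}$ is $1/4$-Lipschitz. By Jensen's inequality, (S3) and (F2), $\|\rho^{\mathcal N}V_y\|_2\le e^{CD}$. So the degree-$d$ part of $V_y$ has norm at most $\rho^{-d}e^{CD}$.

Let $u_m(y,\cdot)$ be the projection of $u(y,\cdot)$ on polynomials of degree at most $m$. For $f$ of degree at most $d$, (F3) shows that the density of $Z_l$ at $y$, multiplied by $E(|f|\mid Z_l=y)$, is at most $\kappa\sqrt{d+1}\|f\|_2$. Use the decay just proved for $|y-y_0|\le a$, and $0\le V_y\le1$ elsewhere. Then

$$\mathsf P|u-u_m|\le K\kappa\Big\{e^{CD}\sum_{d>m}\sqrt{d+1}\,\rho^{-d}+(1+\sqrt{m+1})e^{-m^2}\Big\}\le\frac\mu2, \tag{S5}$$

because $m\log\rho\ge D\Gamma^{15}/3$.

**Step 4: Fourier expansion in $y$.** Let $\hat u_\tau(x)=\int u(y,x)e^{-i\tau y}dy$, and let $q_\tau$ be its projection on degree at most $m$. Then $\|q_\tau\|_2\le\sqrt\pi\delta\le1$. Shifting the contour by $\pm i\delta$ and using (S1) also gives $\|q_\tau\|_2\le\sqrt\pi\delta e^{K-|\tau|\delta}$.

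Since $|J(\tau)|\le\|q_\tau\|_2$, we have $|J|\le1$ and $\int_{|\tau|>\Omega}|J|\le e^{-m}$. By (S4), (S5) and Fourier inversion, $\int|J|\ge\pi\mu$. The set in the lemma therefore has measure at least $\pi\mu-(1+8\Omega)e^{-m}\ge e^{-m}$. ∎

**Lemma 2.** *Let $\hat F$ be a real polynomial of degree at most $d_0$ with $\|\hat F\|_2\le1$. Let $\Psi(x)=q(x)e^{-i\zeta\theta^Tx}$, where $\|\theta\|=1$, $100\sqrt m\le\zeta\le200\sqrt m$, $\deg q\le m$ and $\|q\|_2\le1$.*

*(a) The part of $\Psi$ of degree above $d_0$ has norm at most $e^{-10m}$.*

*(b) If $|E(\hat F\Psi)|\ge e^{-m}$, then with probability at least $e^{-Cm}$ the contraction in step 2(a)iii is a nonzero vector $v$ with $|v^T\theta|\ge\|v\|/10$.*

*Proof.* Write $q=\sum_{a\le m}h_a(\theta^Tx)q_a$, where the $q_a$ depend on the coordinates orthogonal to $\theta$. Put

$$E_z(t)=e^{zt-z^2/2}=\sum_az^ah_a(t)/\sqrt{a!}.$$

By Cauchy's formula on $|z|=\sqrt m$, each $h_a$ with $a\le m$ is an integral of the $E_z$ against a measure of total variation at most one. Moreover $E_z(t)e^{-i\zeta t}=e^{-iz\zeta-\zeta^2/2}E_{z-i\zeta}(t)$, and $\|r^{\mathcal N/2}E_z\|_2=e^{r|z|^2/2}$ for $r>0$. Thus

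$$\|r^{\mathcal N/2}(h_ae^{-i\zeta t})\|_2\le\exp\{\zeta^2(0.01-0.5+1.01^2r/2)\}.$$

Taking $r=2$ and $r=2/3$ gives

$$\|2^{\mathcal N/2}\Psi\|_2\le e^{\zeta^2},\qquad\|(2/3)^{\mathcal N_\theta/2}\Psi\|_2\le\sqrt{m+1}\,e^{-0.14\zeta^2}.$$

The first bound proves (a), since $2^{-d_0/2}e^{\zeta^2}\le e^{-10m}$.

For (b), let $\mathcal T_d$ be the order-$d$ coefficient tensor. We scale it so that its Frobenius norm equals the norm of the degree-$d$ part of $\hat F$. Put $\Sigma=I_p+\theta\theta^T/2$. By the second bound and the Cauchy–Schwarz inequality,

$$\sum_{d\le d_0}\langle\mathcal T_d,\Sigma^{\otimes d}\mathcal T_d\rangle=\|(3/2)^{\mathcal N_\theta/2}\hat F\|_2^2\ge(d_0+1)e^{2000m}.$$

So some $d\ge1$ has $\langle\mathcal T_d,\Sigma^{\otimes d}\mathcal T_d\rangle\ge1.01^d$. Let $b_k=\langle\mathcal T_d,(\Sigma^{\otimes k}\otimes I_p^{\otimes(d-k)})\mathcal T_d\rangle$. As $0<b_0\le1$, there is $k<d$ with $b_{k+1}\ge1.01b_k$.

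Suppose that the first $k$ contraction vectors were drawn from $N(0,\Sigma)$. By symmetry of $\mathcal T_d$, we would have $E\|v\|^2=b_k$ and $E(v^T\theta)^2=2(b_{k+1}-b_k)\ge0.02b_k$. The variable $(v^T\theta)^2-0.01\|v\|^2$ would then have mean at least $0.01b_k$. By (F1), its second moment would be at most $9^db_k^2$. It would therefore be positive with probability at least $10^{-4}9^{-d}$.

The likelihood ratio of this law to the actual one has second moment $(4/3)^{k/2}$. By the Cauchy–Schwarz inequality, the actual probability is at least $10^{-8}100^{-d}$. The right $d$ is drawn with probability $1/d_0$. ∎

*Proof of Theorem 1.* **The pseudo-response.** For $C_1$ large, (C3) gives $\sigma\le\eta_3$, $\sigma\le w/(10Km)$ and $\sigma(\Omega+\lambda_T)\le1$. By (S1), $|A|$ is bounded by a function of $\epsilon'$ alone with bounded second moment. Hence $E\{A^2h_\alpha(X)^2\}\le C$.

The law of $\epsilon+i\epsilon'$ is rotation invariant. By the mean value property of entire functions, $E(A\mid X)$ is the real or imaginary part of

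$$F(X)=\sum_{l=1}^K\pi_l(X)R(Z_l,X)e^{i(\tau+\lambda_t)Z_l-i\lambda_tb^TX},\qquad|F|\le1 .$$

With a batch of size $C\varsigma^{-2}d_0\log p$, all coefficient estimates are within $\varsigma$ with probability at least $1/2$. In that case each thresholded coefficient has error at most $2\varsigma$ and is no larger in magnitude than the true one. So $\|\hat F\|_2\le1$.

**One step.** Take $j$ from Lemma 1. At step $t$ we always have $|\mathcal S\cup\mathrm{supp}(b)|\le s_t$. Suppose $\|b-\beta_j\|\le r_t$. We show that the next iterate is within $r_{t+1}$ of $\beta_j$ with probability at least $e^{-Cm}$. If $b$ is already that close, it is kept with probability at least $1/3$.

Otherwise write $\lambda_t(\beta_j-b)=\zeta\theta$, where $\zeta$ lies in the range of Lemma 2. With probability at least $e^{-m}/(2\Omega)$, the frequency $\tau$ lies in the set of Lemma 1 for $\lambda=\lambda_t$. Put $\Psi=q_\tau e^{-i\zeta\theta^Tx}$.

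The indices in $\mathcal U$ contribute exactly $J(\tau)$ to $E(F\Psi)$. If $l\notin\mathcal U$ is represented by $\hat b$, then

$$E\,R(Z_l,X)^2\le E\{(\beta_l-\hat b)^TX/w\}^{2m}\le(2/m)^m .$$

These indices contribute at most $K(2/m)^{m/2}\le e^{-m}$. Thus $|E(F\Psi)|\ge3e^{-m}$, and the real or the imaginary part of $F$ gives at least half of this.

The function $\Psi$ depends on at most $s_t$ coordinates. Truncating and estimating the coefficients therefore changes the inner product by at most $e^{-10m}+2\varsigma(s_t+1)^{d_0}\le e^{-m}/2$. So Lemma 2(b) applies.

The entries dropped from $v/\|v\|$ are at most $(400s_t)^{-1/2}$ in magnitude, and $\theta$ has $\ell_1$ norm at most $\sqrt{s_t}$. Hence $|g^T\theta|\ge1/20$ and $\|g\|\le1$. With the right sign, the new squared distance is at most

$$r_t^2-\frac{2r_tr_{t+1}}{400}+\frac{r_t^2}{400}\le r_{t+1}^2 .$$

Since $\|\beta_j\|\le r_0$, a trial ends within $r_T\le\eta_3$ of $\beta_j$ with probability at least $e^{-CmL}$.

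**Acceptance.** Batches of size $e^{CL}$ make all estimates in step 2(b) accurate with total probability at least $0.95$. On this event an accepted $b$ satisfies

$$\frac\omega4\le\sum_l\Pr\{|(\beta_l-b)^TX+\epsilon|\le\eta_2\}\le\frac{K\eta_2}{\min_l\|\beta_l-b\|}.$$

So $b$ is within $\eta_1$ of some $\beta_l$, and the distance test forces $l\in\mathcal U$. The list stays valid.

Conversely, suppose $\|b-\beta_j\|\le\eta_3$ with $j\in\mathcal U$. Then $b$ passes the distance test. Also $\Pr(|Y-b^TX|\le\eta_2)\ge\omega-2\eta_3^2/\eta_2^2\ge3\omega/4$, so $b$ is accepted.

**Cost.** For $C_2$ large, the trials produce the required $K$ successes with probability at least $0.95$. The final error is at most $\eta_1\le\eta$. The algorithm uses $e^{CmL}\log p$ observations and $p^{CmL}$ operations, and $CmL\le D\Gamma^{53}$. ∎

## S.3 Proof of Theorem 2

We follow the moment-matching strategy of Diakonikolas et al. (2017). As in Diakonikolas et al. (2021), the hard distribution is obtained by duality. The main difficulty is that a gate must be nonnegative and sum to one at every $x$. Its dual therefore requires an $L^1$ inequality, and (F1) alone would lose a factor $3^M$.

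Lemma 3 avoids this loss by an induction over scales. Each step uses Chebyshev extrapolation along the semigroup, a device found in Eskenazis and Ivanisvili (2020). Throughout this section $Z\sim N(0,I_K)$ and $K$ is large.

**Lemma 3.** *There is an absolute constant $C_*\ge1$ with the following property. Let $M\ge1$ and $y\in\mathbb R$ satisfy $\alpha:=\sqrt{M/K}\,e^{y^2/4}\le1/\log K$. Let $q$ be a real polynomial of degree at most $M$ on $\mathbb R^K$. Then, for both $f=q$ and $f=|q|$,*

$$\Big|\frac1K\sum_{j=1}^KE\{f(Z)\mid Z_j=y\}-Ef(Z)\Big|\le C_*\,\alpha\log K\,\|q\|_1 .$$

*Proof.* Normalize $\|q\|_1=1$, and let $E_q$ denote expectation under the probability measure $|q|\,d\gamma$. The Mehler kernel based at $y$ is

$$k_t(z)=(1-e^{-2t})^{-1/2}\exp\Big\{\frac{y^2}2-\frac{(y-e^{-t}z)^2}{2(1-e^{-2t})}\Big\}.$$

It satisfies $\int fk_t\,d\gamma=\mathsf T_tf(y)$ and $\mathsf T_rk_t=k_{t+r}$. Also $0\le k_t\le B_t:=2e^{y^2/2}/\sqrt{t\wedge1}$. Define

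$$S_t=\sum_j\{k_t(Z_j)-1\},\qquad\theta_t=\frac\alpha{B_t},\qquad a(t)=\sup_{q,\pm}\frac{\log E_qe^{\pm\theta_tS_t}}{\theta_tK}.$$

The supremum is over both signs and all normalized $q$ of degree at most $M$. Note that $a(t)\ge0$ and $\theta_tK=M\sqrt{t\wedge1}/(2\alpha)$.

If $|\theta|B_t\le1$, then $e^{\theta k_t}\le1+\theta'k_t$, where $\theta'=\theta+\theta^2B_t$. The semigroup acts on each coordinate separately, so

$$\mathsf T_re^{\theta S_t}\le\exp(\theta'S_{t+r}+\theta^2B_tK),\qquad Ee^{\theta S_t}\le\exp(\theta^2B_tK). \tag{S6}$$

**Coarse scales.** Let $\theta=\pm\theta_t$. By (F1), (S6) and the Cauchy–Schwarz inequality, $E_qe^{\theta S_t}\le3^Me^{2\alpha\theta_tK}$. Hence $a(t)\le C\alpha$ for $t\ge1/4$.

**Fine scales.** Let $t<1/4$ and $\theta=\pm\theta_t$. The function

$$\Phi(\rho)=E\{\mathrm{sign}(q)\,e^{\theta S_t}\rho^{\mathcal N}q\}$$

is a polynomial in $\rho$ of degree at most $M$, and $\Phi(1)=E_qe^{\theta S_t}$. For $r\ge3t$ we have $|\theta'|\le(1+\alpha)\theta_t\le\theta_{t+r}$. Self-adjointness of $\mathsf T_r$, (S6) and Jensen's inequality give

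$$|\Phi(e^{-r})|\le E_q\,\mathsf T_re^{\theta S_t}\le\exp\big[\theta_tK\{\alpha+(1+\alpha)a(t+r)\}\big].$$

By (F4), extrapolating to $\rho=1$ costs a factor $e^{CM\sqrt t}=e^{2C\alpha\theta_tK}$. Therefore

$$a(t)\le C\alpha+(1+\alpha)\sup_{t'\ge4t}a(t').$$

Since $\alpha\le1/\log K$, iterating this $O(\log K)$ times yields

$$a(t)\le C\alpha\log K\qquad\text{for }t\ge K^{-16}. \tag{S7}$$

**The case $f=q$.** For $t\ge M^{-2}$, Jensen's inequality gives

$$E_q|S_t|/K\le a(t)+\frac{\log2}{\theta_tK}\le C\alpha\log K .$$

Now $E(qS_t)/K$ is a polynomial of degree at most $M$ in $e^{-t}$. Its value at $t=0$ is the difference to be bounded. By (F4), extrapolating from $t\ge M^{-2}$ costs only a constant factor.

**The case $f=|q|$.** Let $G(z)=K^{-1}\sum_jE(|q|\mid Z_j=z)$, and take $t=K^{-16}$. By (S7) and Jensen's inequality,

$$|\mathsf T_tG(y)-1|=|E_qS_t|/K\le C\alpha\log K .$$

It remains to compare $\mathsf T_tG(y)$ with $G(y)$. The function $G$ is the norm of a polynomial of degree at most $M$ with values in an $L^1$ space. Since $\int G\,d\gamma=1$ and $e^{y^2/2}\le K$, its Lebesgue integral over $[y-1,y+1]$ is at most $CK^2$.

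By Markov's inequality in (F4), $G$ exceeds half its maximum on that interval over a length of at least $1/(2M^2)$. So $G\le CK^4$ there, and $G$ is $CK^6$-Lipschitz there. Outside the interval, $k_t\le K^9e^{-cK^{16}}$. It follows that $|\mathsf T_tG(y)-G(y)|\le CK^{-2}\le\alpha$. ∎

From now on $M$ is as in Theorem 2, so $\log^2K-1\le M\le K/\log^3K$. Put

$$\delta_0=2C_*\sqrt{M/K}\,\log K,\qquad\delta(y)=\delta_0e^{y^2/4}.$$

Then $\delta_0\to0$ as $K\to\infty$. Choose $y_1>0$ with $\delta(y_1)=1/200$, so that $e^{y_1^2/2}\le K$ and $\Pr(|Z_1|>y_1)\le(200\delta_0)^2$.

Let $\nu$ be the standard normal law conditioned on $[-y_1,y_1]$, and let $\varrho=d\nu/d\gamma\le2$. For $|y|\le y_1$, Lemma 3 holds with error $\delta(y)\|q\|_1$ in both $K$ and $K-1$ variables.

Let $\mathcal H\subset L^2(\nu\otimes\gamma)$ consist of the functions $q(y,z)=q_y(z)$ that are polynomials of degree at most $M$ in $z$.

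**Lemma 4.** *There are permutation-equivariant functions $\tilde\pi_j(z)=\varrho(z_j)\{1+f_j(z)\}/K$, with $|f_j(z)|\le100\,\delta(z_j)1\{|z_j|\le y_1\}$, such that the functional*

$$\Lambda_f(q,a)=E\sum_j\tilde\pi_j(Z)\{q(Z_j,Z)+a(Z)\}-\int(q+a)\,d(\nu\otimes\gamma)$$

*has norm at most $\varepsilon:=CKe^{-M/2}$ on $\mathcal H\times L^2(\gamma)$.*

*Proof.* The admissible $f$ form a convex, weak-$*$ compact set. By (F3), the $\Lambda_f$ form a convex, weakly compact set of bounded functionals. If $\Lambda^*$ is the one of least norm, then $\langle\Lambda_f,\Lambda^*\rangle\ge\|\Lambda^*\|^2$ for all $f$. It therefore suffices to find, for each $(q,a)$ of norm one, an admissible $f$ with $\Lambda_f(q,a)\le\varepsilon$. Equivariance then follows by averaging over permutations.

Subtract $\int q_y\,d\nu(y)$ from $q$ and add it to $a$. This leaves $q+a$ unchanged, so we may assume $\int q_y\,d\nu=0$ and $\|q\|_2,\|a\|_2\le2$. Write

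$$E_0g=\frac1K\sum_jE\{\varrho(Z_j)g(Z_j,Z)\},\qquad U=\int\delta(y)\|q_y\|_1\,d\nu(y),\qquad V=E_0(\delta|q+a|).$$

Let $\bar\varrho=K^{-1}\sum_j\varrho(Z_j)$. Take $f_j$ of maximal size and of sign opposite to $q(z_j,z)+a(z)$. Lemma 3 gives

$$\Lambda_f(q,a)\le U+|E\{a(\bar\varrho-1)\}|-100V. \tag{S8}$$

Let $\mathcal B$ be the event that

$$\#\{j:|Z_j|>y_1\}>4(200\delta_0)^2K\qquad\text{or}\qquad\sum_j\varrho(Z_j)\delta(Z_j)>8\delta_0K .$$

Both are sums of independent variables in $[0,1]$. Each threshold is at least four times the mean and at least $4M$. So $\Pr(\mathcal B)\le2e^{-M}$ by Chernoff's bound. By (F3), $E_0(q+a)^2\le CK^2$. Hence $E_0(|q+a|1_{\mathcal B})$ and $E(|a|1_{\mathcal B})$ are at most $\varepsilon'=CKe^{-M/2}$.

To bound $U$, use $\|q_y\|_1\le\int\|q_y-q_{y'}\|_1\,d\nu(y')$. Apply Lemma 3 twice to $|q_y-q_{y'}|$, first fixing $Z_j=y$ and then $Z_l=y'$. This gives

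$$U\le\frac4{K(K-1)}\sum_{j\ne l}E\big\{\varrho(Z_j)\varrho(Z_l)\delta(Z_j)\,|q(Z_j,Z)-q(Z_l,Z)|\big\}.$$

The absolute difference is at most $|q(Z_j,Z)+a|+|q(Z_l,Z)+a|$. After averaging over $j\ne l$, the first term contributes at most $2V$. The second contributes at most $10\delta_0E_0|q+a|+\varepsilon'\le10V+\varepsilon'$. Thus

$$U\le48V+4\varepsilon' .$$

Outside $\mathcal B$ we have $|\bar\varrho-1|\le C\delta_0^2\le\delta_0/4$. Also $E_0|a|=E(|a|\bar\varrho)$, and Lemma 3 gives $\delta_0E_0|q|\le2U$. Therefore

$$|E\{a(\bar\varrho-1)\}|\le\tfrac12\delta_0E_0|a|+\varepsilon'\le\tfrac12V+U+\varepsilon' .$$

Substituting in (S8) gives $\Lambda_f(q,a)\le(96.5-100)V+9\varepsilon'\le9\varepsilon'$. ∎

*Proof of Theorem 2.* **The instances.** Lemma 4 with $q=0$ shows that $\Pi=\sum_j\tilde\pi_j$ satisfies $\|\Pi-1\|_2\le\varepsilon$. Define $\pi_j=\tilde\pi_j/\Pi$ where $\Pi\ge1/2$, and $\pi_j=1/K$ elsewhere. Then $\pi_j\le6/K$, and $E\pi_j=1/K$ by equivariance. Also $E\sum_j|\pi_j-\tilde\pi_j|\le2\varepsilon$. It follows that

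$$E(K\pi_j-1)^2\le C\Big\{\delta_0^2+\int_{-y_1}^{y_1}\delta^2\,d\gamma+\varepsilon\Big\}\le C(\delta_0^2y_1+\varepsilon)\le\frac{M\log^3K}{K}\le I .$$

Split the first $K(2M+1)\le K^2$ predictors into $K$ blocks of size $2M+1$. Draw $v$ uniformly from the unit sphere of $\mathbb R^{2M+1}$. Let $\beta_j$ equal $v$ on block $j$ and zero elsewhere, and write $B_v$ for the coefficient matrix. Use the gate $\pi_j(B_v^Tx)$. This proves (a), since relative entropy is at most $\chi^2$ divergence.

**One query.** A query to noisy data can be averaged over the noise, so it suffices to treat $\sigma=0$. For a query $\varphi$, put

$$\Delta(v)=E\sum_j\tilde\pi_j(B_v^TX)\varphi(Z_j,X)-\int\varphi\,d(\nu\otimes\gamma).$$

We bound $E_v|\Delta(v)|$. The noiseless law is singular, a situation also treated by Diakonikolas et al. (2023). Here a direct argument suffices.

After averaging over $v$, the measure in the first term is absolutely continuous with respect to $\nu\otimes\gamma$. We may therefore replace $\varphi$ by $\mathsf T_t\varphi$, acting on $x$, and let $t\downarrow0$ at the end. By (F3), the Hermite expansion in $x$ can then be integrated term by term.

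The degrees up to $M$ contribute $\Lambda_f(q,0)$, where $q$ is the conditional expectation of that part given $(y,B_v^Tx)$ under $\nu\otimes\gamma$. This contribution is at most $\varepsilon$ in absolute value.

Degree $d>M$ contributes $\langle\varphi,g_d(y,B_v^Tx)\rangle_{\nu\otimes\gamma}$. Here $g_d(y,\cdot)$ is the degree-$d$ Hermite part of the measure

$$\phi\mapsto K^{-1}\sum_jE\{(1+f_j)\phi\mid Z_j=y\}.$$

It does not depend on $v$, and (F3) gives $\|g_d\|_2^2\le3K(d+1)$. The cross-covariance of $B_v^TX$ and $B_{v'}^TX$ is $(v^Tv')I_K$. Hence

$$\langle g_d(y,B_v^Tx),\,g_d(y,B_{v'}^Tx)\rangle=(v^Tv')^d\|g_d\|_2^2 .$$

By Schur's test for this kernel, the degree-$d$ contribution has mean square over $v$ at most $\|g_d\|_2^2E|v_1|^d$. On this sphere,

$$Ev_1^{2k}=\prod_{i=0}^{M-1}\frac{2i+1}{2k+2i+1}\le(1+k/M)^{-M}.$$

Summing over $d$,

$$E_v|\Delta(v)|\le\varepsilon+\sum_{d>M}\sqrt{3K(d+1)}\Big(1+\frac{d-1}{2M}\Big)^{-M/2}\le CK^2e^{-M/5}.$$

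Replacing $\tilde\pi$ by $\pi$ adds at most $2\varepsilon$. For large $K$ the total is at most $e^{-M/6}$.

**Many queries.** The oracle answers $\int\varphi\,d(\nu\otimes\gamma)$ whenever this is within the tolerance, and gives the true mean otherwise. Fix the algorithm's randomness. The answers under $\nu\otimes\gamma$ determine a sequence of queries and an output, neither of which depends on $v$.

By Markov's inequality and a union bound, the oracle departs from these answers with probability at most $e^{M/10-M/6}=e^{-M/15}$. A fixed vector is within $1/2$ of $\beta_j$ only if its direction has inner product at least $1/2$ with $\beta_j$. By concentration on the sphere, this has probability at most $e^{-M/4}$. The success probability is therefore at most $e^{-M/15}+K^2e^{-M/4}\le e^{-M/20}$. ∎

## S.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Each quantity estimated by Algorithm 1 is the mean of a variable with bounded second moment. Clipping that variable at level $C/\varsigma$ changes its mean by at most $\varsigma/2$. After averaging over $\epsilon'$, one query of tolerance $c\varsigma^2$ therefore supplies the estimate. Here $L=O(\log K)$ and $D\le\kappa\{1+K\min(I,1)\}$, so the proof of Theorem 1 gives the upper bound.

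The lower bound follows from $Q\ge2$ when $I<\log^5K/K$. Otherwise it follows from Theorem 2 applied with $\min(I,1)$. ∎

*Proof of Proposition 1.* Put $\sigma_n=2\sigma\sqrt{\log n}$. Choose any $s$-sparse vectors $b_1,\dots,b_K$ such that the set

$$\{(y,x):\min_k|y-b_k^Tx|\le\sigma_n\}$$

contains all observations. The true vectors qualify with probability at least $1-1/n$.

Sets of this form have VC dimension $O\{Ks\log(pK)\}$. By the bound of Blumer et al. (1989) for consistent hypotheses, with probability at least $0.95$ every such set containing the sample has mass at least $1-\omega/2$. Its intersection with $\{W=j\}$ then has probability at least $\omega/2$.

If $\beta_j$ equals some $b_k$, there is nothing to prove. Otherwise

$$\frac\omega2\le\sum_k\Pr\{|(\beta_j-b_k)^TX+\epsilon|\le\sigma_n\}\le\frac{K\sigma_n}{\min_k\|\beta_j-b_k\|},$$

which is the claimed bound. ∎
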